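# How Sparse Can MACH Go? A Minimum-Cut Law for Sparsified Tensor Decompositions of Small Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap way to decompose a dense tensor is to replace it by a sparse one and decompose that. Tsourakakis's MACH algorithm does this for the Tucker decomposition by keeping each entry with probability $p$. Its analysis leaves open how small $p$ can be, whether a more careful choice of entries would help, and what happens for PARAFAC.

We answer these questions for exact least-squares fits of small rank. Consider $n\times\dots\times n$ tensors of fixed order $d\ge3$ with bounded entries, and any closed format that is invariant under mode products and has mode ranks at most $n^{1/(30d)}$. To reach a small constant error in the worst case, every sparse substitute needs $\Omega(\sqrt Q\,n^{d/2})$ nonzeros, whatever their positions and values. Here $Q$ measures the longest diagonal on a majority of the modes that the format can imitate. MACH attains this bound up to a constant factor for every such format when $d$ is odd, and for PARAFAC and uniform-rank tensor trains and rings for every $d$. For tensor networks, $Q$ is a minimum cut up to constants. It is $R$ for rank-$R$ PARAFAC, of order $r^2$ for a ring with bonds $r$, and the median rank for a Tucker decomposition of odd order. The exponent in the rank restriction has the right order in $d$.

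**Keywords:** Tensors; Sparsification; Lower Bounds; PARAFAC; Tensor Networks

## 1 Introduction

Monitoring systems and imaging studies produce dense multiway arrays, while decomposition software runs fastest on sparse ones. MACH [12] connects the two. It keeps each entry of a tensor $X$ independently with probability $p$, divides the survivors by $p$, and passes the result $\hat X$ to a Tucker solver.

The theorem of [12] permits $p$ as small as $\operatorname{polylog}(n)/n^{d-1}$. Its error bound contains residuals of $\hat X$ itself, however, so it does not locate the rate at which the output becomes accurate. That paper raises the choice of $p$ as a difficulty and leaves PARAFAC to future work.

We study the limits of the whole approach. The sparse tensor may be designed with full knowledge of $X$, and the solver returns the true least-squares fit. The obstacle is that every sparse tensor of the relevant size contains long diagonal patterns. A format that can imitate those patterns will fit them in preference to the data. At small rank this turns out to be the only obstacle.

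Let tensors have size $I_1\times\dots\times I_d$ with $d\ge3$. Write $N=\prod_jI_j$ and $I_S=\prod_{j\in S}I_j$. The Frobenius norm is $\|\cdot\|$, and $J$ is the all-ones tensor.

A *format* $\mathcal M$ is a closed set of real tensors that has a nonzero member and is invariant under $Y\mapsto Y\times_jA$ for every mode $j$ and square matrix $A$. Its *width* $\rho$ is the largest rank of a single-mode matricization of a member. A *best fit* to a tensor is a nearest member of $\mathcal M$. Define
$$\|Z\|_{\mathcal M}=\max\{\langle Z,Y\rangle: Y\in\mathcal M,\ \|Y\|\le1\}.$$
For matrices of rank $k$ this is $\|Z_k\|$, the quantity bounded in the Achlioptas–McSherry theorem [1] on which MACH is based.

For a nonempty set $S$ of modes, an *$S$-diagonal* is a set of positions that differ pairwise in every mode of $S$ and agree in all other modes. The *diagonal capacity* is
$$Q(S)=\|\mathbf 1_E\|_{\mathcal M}^2,\qquad E\text{ a longest }S\text{-diagonal}.$$

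Fix $d$ and $\gamma>0$. Theorems 1 and 2 assume that $N$ is large in terms of $d,\gamma$, and that
$$\rho\le N^{\gamma/(10d)},\qquad pN\ge N^{\gamma},\qquad pI_j\le N^{-\gamma}\ \text{ for all }j.\tag{1}$$
Put
$$\underline Q=\max\{Q(S):pI_S\ge N^{\gamma}\},\qquad \overline Q=\max\{Q(S):pI_S>N^{-\gamma}\}.$$
The two agree unless some $pI_S$ lies strictly between $N^{-\gamma}$ and $N^\gamma$.

Our contributions are the following.

- **A lower bound for every sparse tensor.**

  **Theorem 1.** *Assume (1) and put $\kappa=3p\sqrt{N/\underline Q}$. Let $\hat X$ be any tensor with at most $pN$ nonzeros, and let $Y$ be a best fit to it.*

  *(a) $\|\hat X-J\|_{\mathcal M}\ge\frac1{12}\min\{\sqrt N,\ \sqrt{\underline Q}/p\}$.*

  *(b) $\|J-Y\|\ge(1-\kappa)\|J\|/\sqrt d$.*

  *(c) Let $X\neq0$ have entries in $[-b,b]$ and norm $\beta b\sqrt N$. If $\langle\hat X,X\rangle\ge\frac12\|X\|^2$, then $\|X-Y\|\ge\left(\frac{\beta}{2\kappa}-1\right)\|X\|$.*

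- **A corresponding upper bound for MACH, without logarithmic factors.**

  **Theorem 2.** *Assume (1). Let $X$ have entries in $[-b,b]$, and let $\hat X$ be its MACH sparsification at rate $p$. With probability at least $1-1/N$,*
  $$\|\hat X-X\|_{\mathcal M}\le\nu:=C_{d,\gamma}\,b\sqrt{\overline Q}/p,$$
  *and every best fit $Y$ to $\hat X$ satisfies*
  $$\|X-Y\|^2\le\operatorname{dist}(X,\mathcal M)^2+4\nu\|X\|+\nu^2.$$

- **A formula for tensor networks.** Let $\operatorname{cut}(S)$ be the least product of bond dimensions across a cut that has modes of $S$ on both sides.

  **Theorem 3.** *Consider a tensor network on a fixed graph $G$ in which the product of the bond dimensions at the vertex of mode $j$ is at most $I_j$, for each $j$. There is $c_G>0$ such that, for all $|S|\ge2$,*
  $$c_G\operatorname{cut}(S)\le Q(S)\le\operatorname{cut}(S).$$

- **The resulting threshold.** Let $Q_>=\max_{|S|>d/2}Q(S)$ and $Q_\ge=\max_{|S|\ge d/2}Q(S)$. These are equal for odd $d$.

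  **Corollary 4.** *Let all $I_j=n$ and $\rho\le n^{1/(30d)}$. Let $0<\varepsilon<1$, and let $n$ be large in terms of $d,\varepsilon$.*

  *(a) If a tensor has at most $\frac16\sqrt{Q_>}\,n^{d/2}$ nonzeros, all its best fits are at distance at least $\|J\|/(2\sqrt d)$ from $J$.*

  *(b) Let $X$ have entries in $[-b,b]$, and run MACH with $pN=C_d\varepsilon^{-1}\sqrt{Q_\ge}\,n^{d/2}$. With probability at least $1-1/N$, every best fit $Y$ to $\hat X$ satisfies $\|X-Y\|^2\le\operatorname{dist}(X,\mathcal M)^2+\varepsilon b^2N$.*

Section 2 gives background and earlier work, and Section 3 contains the proofs. Section 4 treats particular formats and shows that a rank restriction is needed. Section 5 concludes.

## 2 Background

| Symbol | Meaning |
|---|---|
| $\mathbf i=(i_1,\dots,i_d)$ | a position in a tensor |
| $n$ | $\max_jI_j$ |
| $Y_{(j)}$, $\times_j$, $\circ$ | matricization, mode product, outer product |
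| $D(S,k)$ | $\mathcal M$-norm of the indicator of an $S$-diagonal with $k$ positions |
| $u$ | $N^{\gamma/10}$, so that (1) gives $\rho^d\le u$ |

*Table 1: Symbols.*

### 2.1 Tensors and Formats

**Basic facts.** A format is a cone and contains all rank-one tensors. Hence $\|\cdot\|_{\mathcal M}$ is a norm, and it dominates every entry. It does not increase under a mode product with a matrix of operator norm at most one. In particular it is invariant under permutations of indices, so $D(S,k)$ is well defined.

Optimizing over the scale shows that a best fit $Y$ to $Z$ satisfies
$$\|Y\|=\|Z\|_{\mathcal M},\qquad\langle Z,Y\rangle=\|Y\|^2,\qquad\|Z-Y\|^2=\|Z\|^2-\|Z\|_{\mathcal M}^2.\tag{2}$$

Consider a matricization with modes of $S$ on both sides. It turns an $S$-diagonal $E$ into a matrix of operator norm one. If it turns $Y$ into a matrix of rank at most $s$, then
$$\langle\mathbf 1_E,Y\rangle\le\sqrt s\,\|Y\|.\tag{3}$$
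Thus $1\le Q(S)\le\rho$ whenever $|S|\ge2$.

**Leverage scores.** For $Y\in\mathcal M$, let the columns of $U_j$ be an orthonormal basis of the column space of $Y_{(j)}$. Let $\ell_j(i)$ be the squared norm of row $i$ of $U_j$. Then
$$\ell_j(i)\le1,\qquad\sum_i\ell_j(i)\le\rho,\qquad Y_{\mathbf i}^2\le\|Y\|^2\prod_j\ell_j(i_j).\tag{4}$$

**Tensor networks.** Let $G$ be a loopless multigraph in which $d$ distinct vertices carry the modes. Each edge $e$ has an index with $r_e$ values, where $r_e$ is its bond dimension. Each vertex holds an arbitrary array indexed by its edges and by its mode, if it has one. Multiplying the arrays and summing over the edge indices gives a tensor. The closure of the set of these tensors is a format.

Tucker is a star with a modeless center, a tensor train is a path, and a tensor ring is a cycle. For PARAFAC we likewise take the closure of the tensors of rank at most $R$.

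### 2.2 Earlier Work

**Tensor sparsification.** After MACH, Nguyen, Drineas and Tran [10], Bhojanapalli and Sanghavi [2], and Xia and Yuan [14] gave sparsifiers for the spectral norm. This is $\|\cdot\|_{\mathcal M}$ for the rank-one format. Under eigengap conditions, [14] also recovers rank-$r$ HOSVD subspaces from $\tilde O(rn^{d/2})$ entries, using two independent sketches.

Zhou and Zhu [15] determine the order of the spectral norm of Bernoulli sampling noise at every density. They credit the upper bound for $p\le n^{-1-\epsilon}$ to Lucca and Pesenti. They also show that deleting or downweighting sampled entries cannot help at density $n^{-d/2}$, by testing against a single entry and against $J$. The rank-one cases of Theorems 1(a) and 2 are therefore essentially known, and our proof of 1(a) extends that test.

Passing from the spectral norm to a format of width $\rho$ by expanding in orthonormal bases costs a factor $\rho^{(d-1)/2}$. For PARAFAC this requires $R^{(d-1)/2}n^{d/2}$ entries. For even $d$, applying [1] to a square matricization gives $Rn^{d/2}$ up to logarithms. Corollary 4 gives $\sqrt R\,n^{d/2}$ in its range of ranks, and shows that this is optimal. The dyadic counting in our upper bound descends from the Kahn–Szemerédi method [6].

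**Diagonals in networks.** Strassen [11] extracted long diagonals from the matrix multiplication tensor by means of quadratic weights. Vrana and Christandl [13] extended this to networks, where the asymptotic rate is the minimum cut. An asymptotic version with relay vertices appears in [5], and the two-terminal case is studied in [3]. The construction behind Theorem 3 is due to these works. We give a finite, constant-factor form of it. What is new here is that diagonal capacity governs sparsification, from below and from above.

### 2.3 Three Combinatorial Tools

**Sunflowers [4].** Any family of more than $d!\,k^d$ distinct $d$-element sets contains $k$ sets whose pairwise intersections all coincide.

**Splitting off [8].** Let $z$ be a vertex of a multigraph in which all degrees are even. The edges at $z$ can be paired so that replacing each pair $xz,zy$ by an edge $xy$ preserves the edge connectivity between every two vertices other than $z$.

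**Orthogonal representations [9].** The vertices of a $\lambda$-connected graph on $h$ vertices can be assigned vectors in $\mathbb R^{h-\lambda}$ so that distinct nonadjacent vertices receive orthogonal vectors and any $h-\lambda$ of the vectors are linearly independent.

## 3 Analysis of the Method

In Sections 3.1–3.3, $C$ denotes constants depending only on $d$ and $\gamma$.

### 3.1 Diagonals

An *$S$-matching* is a set of positions that differ pairwise in every mode of $S$, with no condition on the other modes.

**Lemma 5.**

*(a) If $Z$ has entries in $[-1,1]$ and is supported on an $S$-matching of size $k$, then $\|Z\|_{\mathcal M}\le D(S,k)$.*

*(b) If $|Z_{\mathbf i}|\ge\tau>0$ on an $S$-diagonal of size $k$, then $\|Z\|_{\mathcal M}\ge\tau D(S,k)$, whatever the other entries are. In particular, $D(S,k)$ is nondecreasing in $k$.*

*(c) If $|S|\ge2$ and $k=\min\{4\rho^3,\min_{j\in S}I_j\}$, then $D(S,k)\ge\frac12\sqrt{Q(S)}$.*

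*Proof.* Fix a mode $a\in S$.

(a) Let $E$ be the matching. Setting all its coordinates outside $S$ to 1 gives an $S$-diagonal $E'$. For each $j\notin S$, draw an independent uniform sign vector $\sigma_j$.

Given $Y\in\mathcal M$, form $Y'\in\mathcal M$ as follows. In each mode $j\notin S$, apply the matrix whose first row is $\sigma_j$ and whose other rows vanish. In mode $a$, multiply index $i_a$ by $Z_{\mathbf i}\prod_{j\notin S}\sigma_j(i_j)$ for each $\mathbf i\in E$, and multiply unused indices by zero.

Independence of the signs gives $\mathbb E\langle\mathbf 1_{E'},Y'\rangle=\langle Z,Y\rangle$ and $\mathbb E\|Y'\|^2\le\|Y\|^2$. Hence $\langle Z,Y\rangle\le D(S,k)\|Y\|$.

(b) Relabel so that position $t$ of the diagonal has index $t$ in every mode of $S$, and call its entry $z_t$. Set all indices not used by the diagonal to zero. In each mode $j\in S\setminus\{a\}$, multiply index $t$ by an independent sign $\sigma_j(t)$. In mode $a$, multiply index $t$ by $(\tau/z_t)\prod_{j\in S\setminus\{a\}}\sigma_j(t)$.

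None of these operations increases the norm. The expectation of the result is $\tau$ times the indicator of the diagonal, so convexity gives the claim.

(c) Let a unit $Y\in\mathcal M$ attain $\sqrt{Q(S)}$, and let $y_t$ be its entries on the longest diagonal.

Suppose $|S|\ge3$. Applying (4) and the arithmetic–geometric mean inequality to three modes of $S$ gives $\sum_t|y_t|^{2/3}\le\rho$. Outside the $4\rho^3$ largest terms, therefore, $|y_t|^{1/3}\le1/(2\rho)$. These remaining terms sum in absolute value to at most $\frac12\le\frac12\sqrt{Q(S)}$. The largest $k$ terms supply the rest.

Suppose $|S|=2$. The slice of $Y$ containing the diagonal is a matrix of some rank $s\le k$, and $Q(S)\le s$ by (3). Mode products isolate this slice and turn it into the indicator of a diagonal of size $s$. Hence $D(S,k)\ge D(S,s)\ge\sqrt s$. ∎

### 3.2 Proof of Theorem 1

**Lemma 6.** *Under (1), every tensor $Z$ and every set $\Omega$ of at most $pN$ positions satisfy*
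$$\sum_{\mathbf i\in\Omega}|Z_{\mathbf i}|\le\frac{3pN}{\sqrt{\underline Q}}\,\|Z\|_{\mathcal M}=\kappa\sqrt N\,\|Z\|_{\mathcal M}.$$

*Proof.* Let $S$ attain $\underline Q$. Then $pI_S\ge u^{10}$ and $|S|\ge2$. Call a position *heavy* if $|Z_{\mathbf i}|>2\|Z\|_{\mathcal M}/\sqrt{\underline Q}$. We claim that fewer than $pN/u$ positions are heavy.

Suppose not. There are $N/I_S$ ways to fix the coordinates outside $S$, and one of them accounts for at least $pI_S/u\ge u^9$ heavy positions. Put $k_0=4\rho^3$. For large $N$,
$$u^9>d!\,4^du^3\ge d!\,k_0^d.$$
View a position as the set $\{(j,i_j):1\le j\le d\}$, and apply the sunflower lemma. In each mode, the resulting $k_0$ positions either all agree or differ pairwise. They form an $S'$-diagonal for some nonempty $S'\subseteq S$.

Let $\tau$ be the least magnitude of $Z$ on this diagonal, and let $k\le k_0$ be as in Lemma 5(c). An $S$-diagonal is an $S'$-matching, so Lemma 5 gives
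$$\|Z\|_{\mathcal M}\ge\tau D(S',k)\ge\tau D(S,k)\ge\tfrac12\tau\sqrt{\underline Q}>\|Z\|_{\mathcal M}.$$
This contradiction proves the claim.

The heavy positions contribute at most $(pN/u)\|Z\|_{\mathcal M}$ to the sum, and $u\ge\sqrt{\underline Q}$. The others contribute at most $2pN\|Z\|_{\mathcal M}/\sqrt{\underline Q}$. ∎

Now let $\Omega$ be the support of $\hat X$.

**Part (a).** The tensor $Z=\hat X-J$ equals $-1$ outside $\Omega$. Since $J\in\mathcal M$,
$$\frac N2\le N-|\Omega|=\sum_{\mathbf i\in\Omega}Z_{\mathbf i}-\langle Z,J\rangle\le(\kappa+1)\sqrt N\,\|Z\|_{\mathcal M}.$$
The claim follows from $\kappa+1\le2\max\{1,\kappa\}$.

**Part (b).** The case $Y=0$ is immediate, so let $\mu=\|Y\|=\|\hat X\|_{\mathcal M}>0$. Let $P_j$ project onto the constant vectors in mode $j$, and put
$$Y_0=Y\times_1P_1\cdots\times_dP_d,\qquad Y_j=Y\times_1P_1\cdots\times_{j-1}P_{j-1}\times_j(I-P_j).$$
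These $d+1$ tensors lie in $\mathcal M$, are mutually orthogonal, and sum to $Y$. The entries of $Y_0$ have magnitude at most $\mu/\sqrt N$. By (2), Lemma 6 and Cauchy–Schwarz,
$$\mu^2=\langle\hat X,Y\rangle\le\kappa\mu^2+\mu\sum_{j=1}^d\|Y_j\|\le\kappa\mu^2+\mu\sqrt d\,\|Y-Y_0\|.$$
The sine of the angle between $Y$ and $J$ is therefore $\|Y-Y_0\|/\mu\ge(1-\kappa)/\sqrt d$. The distance from $J$ to any multiple of $Y$ is at least $\|J\|$ times this sine.

**Part (c).** Lemma 6 and (2) give
$$\tfrac12\|X\|^2\le b\sum_{\mathbf i}|\hat X_{\mathbf i}|\le b\kappa\sqrt N\,\|Y\|.$$
Thus $\|Y\|\ge\beta\|X\|/(2\kappa)$, and the triangle inequality finishes the proof. ∎

### 3.3 Proof of Theorem 2

A test tensor can correlate with the sampling noise only near its indices of high leverage. We show that the sampled positions there split into boundedly many matchings, to which Lemma 5(a) applies.

Scale so that $b=1$. Let $\Omega$ be the set of kept positions, and put
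$$Z=p(\hat X-X),\qquad Z_{\mathbf i}=(\mathbf 1_{\mathbf i\in\Omega}-p)X_{\mathbf i},\qquad q=pu.$$
Call $S$ *large* if $pI_S>N^{-\gamma}$. The set of all modes is large. By (1),
$$qI_S\le u^{-9}\ \text{ if }S\text{ is not large},\qquad qn\le u^{-9}.\tag{5}$$
A *box* is a product $B=B_1\times\dots\times B_d$ of nonempty index sets. Its side $B_j$ is *full* if it contains all $I_j$ indices.

**Lemma 7.** *With probability at least $1-1/N$, the following hold for all $v\ge1$.*

*(a) If every side of a box $B$ is full or has size at most $v$, then $|\Omega\cap B|\le C_0(v+q|B|)$, where $C_0=40/\gamma$.*

*(b) If every side of $B$ has size at most $v$, and each $x_j$ is supported on $B_j$ with entries in $[-1,1]$, then*
$$|\langle Z,x_1\circ\dots\circ x_d\rangle|\le C\left(\sqrt{p|B|v\log N}+v\log N\right).$$

*Proof.* It suffices to consider integers $v$.

In (a) there are at most $2^dN^v$ boxes. With $t=C_0(v+q|B|)$, the Chernoff bound gives
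$$\Pr(|\Omega\cap B|\ge t)\le(\mathrm e\,p|B|/t)^t\le u^{-C_0v}=N^{-4v}.$$

In (b), multilinearity reduces the claim to sign vectors. There are at most $2^{dv}N^v$ choices of a box and signs. Each gives a sum of independent centered terms bounded by one, with total variance at most $p|B|$. For suitable $C$, Bernstein's inequality bounds its failure probability by $N^{-4v}$.

A union bound over all choices and all $v$ completes the proof. ∎

From now on assume this event. A *slab* is a box that has full sides in two modes $a,a'$ and whose other sides $H_j$ satisfy $\prod_{j\ne a,a'}|H_j|\le u^4$.

**Lemma 8.** *The kept positions in any slab can be partitioned into at most $C$ sets, each an $S$-matching for some large $S$.*

*Proof.* Fix an integer $K>2^{d+1}C_0$. Let $E$ be any nonempty set of kept positions in the slab. Let $W_j$ be the set of mode-$j$ indices used by more than $K$ members of $E$, so that $|W_j|\le v:=|E|/K$. For $\mathbf i\in E$, put $S(\mathbf i)=\{j:i_j\notin W_j\}$. We claim that some $S(\mathbf i)$ is large.

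Suppose not. Then some $W_j$ is nonempty, so $v\ge1$. At least $2^{-d}|E|$ members of $E$ share a value $S(\mathbf i)=S$, which is not large. They lie in the box $B$ whose sides are full for $j\in S$ and equal to $W_j$ for $j\notin S$.

Let $t=|\{a,a'\}\setminus S|$. Since $W_j\subseteq H_j$ for $j\ne a,a'$, (5) gives
$$q|B|\le qI_S\,u^4v^t\le u^{-5}v^t.$$
This is at most $v$ if $t\le1$ or $v\le u^4$.

In the remaining case, $t=2$ and $v>u^4$. Replace $B$ by the box with sides $W_a$, $W_{a'}$ and the $H_j$. It still contains those members, all its sides have size at most $v$, and $q|B|\le qn\,vu^4\le v$.

In either case Lemma 7(a) gives $2^{-d}|E|\le2C_0|E|/K$. This contradicts the choice of $K$ and proves the claim.

Remove the kept positions one at a time. At each step choose one whose set $S(\mathbf i)$, computed among the remaining positions, is large, and use that set as its label.

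Fix an index of mode $j$. At most $K$ positions using it have $j$ in their label, because at most $K$ positions using it remain when the first of them is chosen. Hence each position labeled $S$ shares a coordinate in a mode of $S$ with fewer than $dK$ others labeled $S$. Greedy coloring splits each of the at most $2^d$ label classes into $dK$ matchings. ∎

Fix a unit $Y\in\mathcal M$, and order the indices of each mode by decreasing leverage. For a power of two $v\le I_j$, let $B_j(v)$ consist of the indices in places $v,\dots,2v-1$. It has at most $v$ elements, and each has leverage at most $\rho/v$ by (4).

The *cells* $\prod_jB_j(v_j)$ partition the positions into at most $(1+\log_2N)^d$ boxes. Call a cell *thin* if the product of its $d-2$ smallest parameters $v_j$ is at most $u^3$.

**Cells that are not thin.** Let $B$ be such a cell. Relabel the modes so that $v_1\ge\dots\ge v_d$, and put $V=\prod_jv_j$. Then $v_1v_2/V<u^{-3}$. Let $\Delta$ be the maximum of the left side of Lemma 7(b) on $B$.

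Expand $Y$ in outer products of the columns of the $U_j$. The coefficients have absolute sum at most $\rho^{d/2}$. On $B_j(v_j)$, the columns of $U_j$ have entries of magnitude at most $\sqrt{\rho/v_j}$. Therefore
$$\Big|\sum_{\mathbf i\in B}Z_{\mathbf i}Y_{\mathbf i}\Big|\le\frac{\rho^d\Delta}{\sqrt V}\le\frac{u\Delta}{\sqrt V}.\tag{6}$$

We have two bounds on $\Delta$. The first is Lemma 7(b). The second follows from Lemma 7(a) after enlarging the first side to be full:
$$\Delta\le C\big(\sqrt{pVn\log N}+v_1\log N\big),$$
$$\Delta\le|\Omega\cap B|+p|B|\le C(v_2+qnV/v_1).$$
If the square root dominates in the first bound, then $\Delta^2/V\le Cpn\log N$. Otherwise, multiplying the two bounds gives
$$\Delta^2/V\le C(v_1v_2/V+qn)\log N.$$
In both cases $\Delta^2/V\le Cu^{-3}\log N$. By (6), these cells together contribute at most $Cu^{-1/2}(\log N)^{d+1/2}$, which is at most 1 for large $N$.

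**Thin cells.** Given a thin cell, make the sides with its two largest parameters full. In each other mode, round $2v_j$ up to the next integer power $h_j$ of $u^{1/(2d)}$, and let $H_j$ consist of the indices in places at most $h_j$. Then $\prod h_j\le2^du^{7/2}\le u^4$, so this box is a slab containing the cell.

For our fixed $Y$, at most $d^2(8d)^d$ different slabs arise in this way. Let $T$ be the union of the thin cells. Then $|T|\le Cn^2u^4$. By Lemma 8, $\Omega\cap T$ splits into at most $C$ matchings on large sets of modes. Lemma 5 now gives
$$\sum_{\mathbf i\in T}Z_{\mathbf i}Y_{\mathbf i}\le\sum_{\mathbf i\in\Omega\cap T}X_{\mathbf i}Y_{\mathbf i}+p\sqrt{|T|}\le C\sqrt{\overline Q}+1.$$

Since $\overline Q\ge1$ and $Y$ was arbitrary, $\|Z\|_{\mathcal M}\le C\sqrt{\overline Q}$. This is the first assertion.

**The error of the fit.** Let $Y$ now be a best fit to $\hat X$. Put $\mu=\|X\|_{\mathcal M}$ and $\hat\mu=\|Y\|\ge\mu-\nu$. By (2), $\langle X,Y\rangle\ge\hat\mu^2-\nu\hat\mu$, so
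$$\|X-Y\|^2\le\|X\|^2-(\hat\mu-\nu)^2+\nu^2.$$
We have $(\hat\mu-\nu)^2\ge\mu^2-4\mu\nu$. For $\mu\ge2\nu$ this follows from $\hat\mu-\nu\ge\mu-2\nu$, and otherwise the right side is nonpositive. Finally, $\|X\|^2-\mu^2=\operatorname{dist}(X,\mathcal M)^2$ and $\mu\le\|X\|$. ∎

### 3.4 Proof of Theorem 3

Matricizing a network tensor along a cut gives rank at most the product of the bonds across that cut. The upper bound follows from (3).

For the lower bound, constants depend only on $G$. Give the modes outside $S$ dimension one. Give each mode in $S$ dimension at most the product of the bonds at its vertex. The result can be padded with zeros at the end.

Say that a network *achieves* $\Lambda$ if it represents such a tensor $Y\ne0$ with $\langle\mathbf 1_E,Y\rangle\ge\sqrt\Lambda\,\|Y\|$ for some $S$-diagonal $E$. This implies $Q(S)\ge\Lambda$. Every network achieves 1.

**Step 1: vertex set $S$ and equal bonds.** We follow [11, 13]. Let there be $h$ edges, each of dimension $s$, and let the edge connectivity be $\lambda\ge1$. If $h=\lambda$, there are just two vertices, and the identity matrix achieves $s^\lambda$.

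Otherwise the line graph is $\lambda$-connected. Take an orthogonal representation $(c_e)$ of it in $\mathbb R^{h-\lambda}$, as in Section 2.3. For $x\in\{1,\dots,s\}^h$, put
$$\phi(x)=\sum_ex_ec_e-g.$$
The $s^h$ sums $\sum_ex_ec_e$ lie in $O(s^{h-\lambda})$ unit cubes. We can therefore choose $g$ so that $\Omega(s^\lambda)$ of the $x$ satisfy $\|\phi(x)\|^2\le h$. Call these $x$ *good*.

Edges with no common endpoint have orthogonal vectors. Hence $\|\phi(x)\|^2=\sum_jf_j$, where $f_j$ depends only on the indices of the edges at vertex $j$. Let vertex $j$ copy those indices into its mode and multiply by $\exp(-f_j)$. The resulting tensor $Y$ has one nonzero entry for each $x$, equal to $\exp(-\|\phi(x)\|^2)$.

Once any $\lambda$ coordinates of $x$ are fixed, $\phi$ maps the others injectively into a translate of one of finitely many fixed lattices. This has two consequences. Summing the Gaussian over these translates gives $\|Y\|^2=O(s^\lambda)$. Also, every vertex has degree at least $\lambda$, so each index of each mode is used by $O(1)$ good $x$.

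Greedy selection now gives a diagonal of $\Omega(s^\lambda)$ good positions, each with entry at least $\exp(-h)$. The network achieves $\Omega(s^\lambda)$.

**Step 2: equal bonds and even degrees.** Let $\lambda$ be the least number of edges in a cut separating $S$. Split off the vertices outside $S$ one at a time. The network realizes each splitting by placing a product of Kronecker deltas at the vertex. Any loop that arises is removed by fixing its index. The remaining graph has vertex set $S$ and edge connectivity $\lambda$, so the network again achieves $\Omega(s^\lambda)$.

**Step 3: arbitrary bonds.** For edge weights $w\ge0$, let $\lambda(w)$ be the least weight of a cut separating $S$. The weights for which a given cut is minimum form a rational polyhedral cone, on which $\lambda$ is linear. For each of these finitely many cones, fix finitely many generators with even integer entries.

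Write $(\log r_e)_e=\sum_at_aw^a$ with $t_a\ge0$, using the generators of one cone. Put $s_a=\lfloor\exp t_a\rfloor\ge\frac12\exp t_a$. Then $r_e\ge\prod_as_a^{w^a_e}$.

For each $a$, apply Step 2 to the graph with $w_e^a$ copies of each edge $e$, all of dimension $s_a$. The original network represents the modewise Kronecker product of the resulting tensors. Products of diagonals are diagonals, and norms and inner products multiply. The network therefore achieves
$$\Omega\Big(\prod_as_a^{\lambda(w^a)}\Big)=\Omega\Big(\exp\sum_at_a\lambda(w^a)\Big)=\Omega(\operatorname{cut}(S)).\qquad∎$$

### 3.5 Proof of Corollary 4

Take $\gamma=1/(3d)$, so that $N^\gamma=n^{1/3}$. In both parts $p=K\sqrt Q\,n^{-d/2}$, with $K$ fixed and $1\le Q\le\rho$. For large $n$, we have $pI_S\ge n^{1/3}$ when $|S|>d/2$, and $pI_S\le n^{-1/3}$ when $|S|<d/2$. Thus (1) holds, $\underline Q\ge Q_>$, and $\overline Q\le Q_\ge$.

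Part (a) is Theorem 1(b) with $\kappa\le\frac12$. For part (b), choose $C_d$ so that $\nu\le\varepsilon b\sqrt N/5$ in Theorem 2, and use $\|X\|\le b\sqrt N$. ∎

**Remarks.** **(1)** The results concern best fits, and we make no claim that HOSVD or alternating least squares finds one. Theorem 2 does control the objective that any solver sees. Up to a constant independent of $Y$, the quantities $\|\hat X-Y\|^2$ and $\|X-Y\|^2$ differ by at most $2\nu\|Y\|$ throughout $\mathcal M$.

**(2)** Every unbiased sparsifier has $\mathbb E\langle\hat X,X\rangle=\|X\|^2$. Theorem 1(c) shows that once half of this correlation is retained and $\kappa\le\beta/4$, the fit is no better than the zero tensor. The failure is therefore not peculiar to $J$.

**(3)** The lower bound concerns sparse substitutes for the data. Completion methods, which treat discarded entries as unknown, can succeed with a number of samples nearly linear in $n$ at fixed rank [7].

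## 4 Examples

### 4.1 Common Formats

Table 2 applies Corollary 4 to cubical tensors and formats of width at most $n^{1/(30d)}$. In every row, $Q_>$ and $Q_\ge$ agree up to a constant factor.

| Format | Order of $Q(S)$ | Entries necessary and sufficient |
|---|---|---|
| PARAFAC, rank $R$ | $R$ | $\Theta(\sqrt R\,n^{d/2})$ |
| Tucker, tensor train or any fixed tree, all bonds $r$ | $r$ | $\Theta(\sqrt r\,n^{d/2})$ |
| Tensor ring, all bonds $r$ | $r^2$ | $\Theta(r\,n^{d/2})$ |
| Complete graph, all bonds $r$ | $r^{d-1}$ | $\Theta(r^{(d-1)/2}n^{d/2})$ |
| Tucker $(r_1,\dots,r_d)$, $d$ odd | $\min_{j\in S}r_j$ | $\Theta\big(\sqrt{\operatorname{median}_j r_j}\;n^{d/2}\big)$ |

*Table 2: Thresholds for a small constant error.*

The first and last rows follow from (3), because these formats contain diagonals of the stated length. The other rows follow from Theorem 3.

In this range, a Tucker core with $r^d$ free parameters needs no more entries, up to a constant, than rank-$r$ PARAFAC. Closing a tensor train into a ring adds only one bond, yet multiplies the requirement by order $\sqrt r$. Testing the ring against sums of $r$ isolated entries would miss this factor.

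Theorems 1(a) and 2 also describe larger budgets. Take Tucker ranks $r_1\ge\dots\ge r_d$ and $p=n^{-\alpha}$, for a fixed noninteger $\alpha\in(1,d/2)$. If $r_1$ is at most a sufficiently small power of $n$, the optimal worst-case error in $\|\cdot\|_{\mathcal M}$ is $\Theta(b\sqrt{r_{\lceil\alpha\rceil}}/p)$, and MACH attains it.

### 4.2 The Rank Restriction Is Needed

**Proposition 9.** *For odd $d\ge9$, Theorem 2 becomes false if the exponent $\gamma/(10d)$ in (1) is replaced by $14\gamma/d$.*

*Proof.* Write $d=2h-1$. Take all $I_j=n$, $\gamma=1/(3d)$, $p=n^{-d/2}$ and $X=J$. Let $s=\lceil n^{1/(d-5)}\rceil$. Use Tucker rank $s$ in the first $h$ modes and rank $s^2$ in the others.

For large $n$ the width is at most $s^2\le n^{14/(3d)}=N^{14\gamma/d}$. The other conditions in (1) hold, and $\overline Q=s$.

Consider the box with $s$ indices in each of the first $h$ modes and full sides elsewhere. Its expected number of kept positions is $s^h/\sqrt n\ge s^3$. With probability tending to one, it contains at least $s^2$ of them. The indicator of any $s^2$ positions in this box belongs to the format. Hence
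$$\|\hat X-J\|_{\mathcal M}\ge s(1/p-1),$$
which is not $O(\sqrt s/p)$. ∎

## 5 Conclusions

We studied how sparse a substitute for a bounded tensor can be if its least-squares decomposition is to remain accurate. For fixed order and the small ranks allowed by (1), we obtained:

- a lower bound that applies to every choice of positions and values;
- an upper bound for MACH that matches it whenever $\underline Q$ and $\overline Q$ are comparable, which includes PARAFAC and all the formats of Table 2;
- a minimum-cut formula for these bounds in tensor networks.

Two questions remain open. For even $d$, a format with unequal ranks can have $Q_\ge$ much larger than $Q_>$, and our bounds then do not meet. At larger ranks, Proposition 9 shows that patterns other than diagonals begin to matter, and we do not know the general law there.
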